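# Pointwise domination and the bang-bang property in parabolic bilinear optimal control, *via* a sharp Landau–Kolmogorov inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $\partial_tu_m-\Delta u_m=mu_m+f(t,x,u_m)$ on a $d$-dimensional torus, with a positive initial datum and a time-independent control $0\le m\le1$ of mean $\theta$. Maximisers of smooth increasing payoffs are known to be bang-bang. We ask whether the payoff can be dispensed with: can a control that is not bang-bang be replaced by one whose state at time $T$ is larger at every point?

The answer is governed by the best constant $\rho_d(\theta)$ in the inequality $\int|\nabla w|^2\le\rho_d(\theta)\int w$, for $w\ge0$ with $0\le\theta-\Delta w\le1$. We compute this constant in every dimension. It gives a necessary condition for a control to be undominated. The strict form of this condition is locally sufficient for continuous non-degenerate controls with a bounded multiplier.

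For the heat equation with constant initial datum, the uniform control is dominated if $T>1/\rho_d(\theta)$. If $T<1/\rho_d(\theta)$ it is undominated locally, and globally on small tori. For the stationary logistic equation on a circle, some control raises the population above $\theta$ everywhere if and only if $\theta<1/3$. Finally, the bang-bang property holds for $C^1$ increasing payoffs, whereas for short horizons every control is the unique maximiser of some Lipschitz, concave, increasing payoff.

## 1 Introduction

### 1.1 Scope of the paper, informal presentation of the results

Let a population $u_m$ grow and diffuse in a habitat with resources $m=m(x)$, subject to pointwise bounds and to a fixed budget. Mazari [13] proved, on the one-dimensional torus, that every maximiser of
$$\mathcal J(m)=\iint j_1(t,x,u_m)+\int j_2(x,u_m(T,\cdot))\tag{1.1}$$
is a characteristic function, provided $j_1,j_2$ are $C^2$ and increasing in $u$.

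Since the conclusion is the same for all these payoffs, one may suspect a reason that involves no payoff at all. Perhaps every control with intermediate values can be redistributed so that the final population increases *everywhere*. We show that this is false for short horizons and asymptotically true, for linear equations, for long ones. The transition is described by an explicit function, which is the sharp constant of an interpolation inequality.

### 1.2 Main model and results

#### 1.2.1 The parabolic equation

**Admissible controls.** Let $\mathbb T=\mathbb R^d/\ell\mathbb Z^d$, with $d\ge1$ and $\ell>0$. Taking $\ell$ small amounts to taking the diffusivity large. Integrals over $\mathbb T$ use the Lebesgue measure normalised to mass one. For $\theta\in(0,1)$ we set
$$\mathcal M=\Big\{m\in L^\infty(\mathbb T):\ 0\le m\le1,\ \int m=\theta\Big\}.$$
The symbol $\rightharpoonup$ denotes weak-$*$ convergence in $L^\infty$. Bang-bang controls, that is, characteristic functions, are weak-$*$ dense in $\mathcal M$.

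**State equation.** Given a positive $u^0\in C^2(\mathbb T)$, the state solves
$$\partial_tu_m-\Delta u_m=mu_m+f(t,x,u_m),\qquad u_m(0,\cdot)=u^0.\tag{1.2}$$
The following assumption is in force throughout.

**(H)** The function $f$ is measurable in $x$ and $C^1$ in $(t,u)$. For $(t,u)$ in compact subsets of $[0,\infty)\times(0,\infty)$, the functions $f,\partial_tf,\partial_uf$ are bounded, and $\partial_uf$ is continuous in $u$ uniformly in $(t,x)$. On bounded time intervals, $u_m$ exists and is bounded above and away from $0$, uniformly in $m$.

This covers the nonlinearities of [13], as well as $f=0$ and $f=-u^2$.

**Definition 1.** A control $m'\in\mathcal M$ *dominates* $m\in\mathcal M$ if $u_{m'}(T,x)>u_m(T,x)$ for every $x$. A control is *efficient* if no control dominates it. It is *locally efficient* if no control in some weak-$*$ neighbourhood dominates it.

A maximiser of any strictly increasing function of $u_m(T,\cdot)$, however irregular, is efficient. By density and Lemma 5 below, a dominated control is dominated by a bang-bang control.

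**Linearisation and multipliers.** Fix $m$, write $u=u_m$, and set
$$b=2\nabla u/u,\qquad c=\partial_uf(t,x,u)-f(t,x,u)/u,\qquad \tilde c=c-\operatorname{div}b.$$
These coefficients are bounded (Lemma 5). Define
$$\mathcal Lz=\partial_tz-\Delta z-b\cdot\nabla z-cz=\partial_tz-\Delta z-\operatorname{div}(bz)-\tilde cz.$$
For $h\in L^\infty(\mathbb T)$, let $S_th$ be the value at time $t$ of the solution of $\mathcal Lz=h$, $z(0)=0$, and let $S=S_T$. Thus $Sh$ is the derivative of $\log u_m(T)$ in the direction $h$. The *switching function* $\Phi_\nu\in L^1(\mathbb T)$ of a finite measure $\nu\ge0$ is defined by $\int\Phi_\nu h=\int Sh\,d\nu$.

**Definition 2.** The measure $\nu$ is a *multiplier* for $m$ if $\Phi_\nu\ge1$ a.e. on $\{m>0\}$ and $\Phi_\nu\le1$ a.e. on $\{m<1\}$. The control $m$ is *non-degenerate* if $0$ is the only $z\in C([0,T];L^1)$ such that $z(0)=z(T)=0$ and the distribution $\mathcal Lz$ is independent of $t$.

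Non-degeneracy is the injectivity of $S$ on distributions.

#### 1.2.2 Main results

Define
$$\rho_d(\theta)=2\,\frac{\int_\theta^1(s-\theta)\,s^{-1-2/d}\,ds}{\int_\theta^1s^{-1-2/d}\,ds},\qquad\rho_d(0)=\rho_d(1)=0.$$
This function is continuous on $[0,1]$ and increases with $d$. For example,
$$\rho_1(\theta)=\frac{2\theta(1-\theta)}{1+\theta},\qquad\rho_2(\theta)=2\theta\Big(\frac{\log(1/\theta)}{1-\theta}-1\Big),\qquad\rho_4(\theta)=2(\sqrt\theta-\theta).$$
In particular $\rho_d(\theta)\ge\theta(1-\theta)$.

**Theorem 1.**

1. Every locally efficient $m\in\mathcal M$ has a multiplier $\nu$ such that $\nu\ge\rho_d(m(x))\,dx$.
2. Conversely, let $m\in\mathcal M$ be continuous and non-degenerate. If it has a multiplier with a bounded density satisfying $\nu\ge\rho_d(m)+\delta$ a.e., for some $\delta>0$, then $m$ is locally efficient.

The two conditions match because of the following inequality.

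**Theorem 2.** Let $w\in W^{2,2}(\mathbb T)$ satisfy $w\ge0$ and $0\le\theta-\Delta w\le1$ a.e. Then
$$\int|\nabla w|^2\le\rho_d(\theta)\int w.$$
Equality holds for a non-zero function $w$ such that $\theta-\Delta w$ equals $1$ in a ball and $0$ in a concentric shell, with $w=0$ outside.

For uniform controls the criterion becomes explicit.

**Theorem 3.** Let $u^0$ be constant and $f=f(t,u)$. Let $\Lambda>0$ be the constant $S1$ associated with the uniform control $m\equiv\theta$.

1. If $\Lambda\rho_d(\theta)>1$, the uniform control is dominated by bang-bang controls in each of its weak-$*$ neighbourhoods. If $\Lambda\rho_d(\theta)<1$, it is locally efficient.
2. Let $f=0$, so that $\Lambda=T$. The uniform control is the unique maximiser of $\min_xu_m(T,x)$ over $\mathcal M$ if $T\le1/(1-\theta)$. The same holds if $T<1/\rho_d(\theta)$ and $\ell\le\ell_0(d,\theta,T)$.

For the heat equation on a circle, the critical horizon is therefore $(1+\theta)/(2\theta(1-\theta))$.

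The next result locates the regularity at which the bang-bang property breaks down.

**Theorem 4.**

1. Let $j_1,j_2$ be measurable, and $C^1$ in $u$. Suppose that $j_i$ and $\partial_uj_i$ are bounded for $u$ in compact subsets of $(0,\infty)$, that $\partial_uj_1,\partial_uj_2\ge0$, and that one of these two derivatives is everywhere positive. Then every maximiser of (1.1) over $\mathcal M$ is bang-bang.
2. For each $\kappa>0$ there is $T_0>0$ with the following property. If $T\le T_0$, then *every* $m_0\in\mathcal M$ is the unique maximiser of $\int j(x,u_m(T,x))\,dx$, where
$$j(x,u)=\min\{s,(1+\kappa)s\},\qquad s=\frac{u}{u_{m_0}(T,x)}-1.$$
In particular, every control is efficient.
3. If $f=V(x)u$ with $V\in L^\infty$, and $T\ge3$, then every locally efficient control satisfies $\int m(1-m)\le C/T$, with $C=C(d,\ell,\|V\|_\infty)$.

By Theorem 3(2) with $\theta=1-1/T$, the rate $1/T$ cannot be improved uniformly in $\theta$.

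**An application to spatial ecology.** For $f=-u^2$ and $u^0=\theta$ one finds $\Lambda=(1-e^{-\theta T})/\theta$. The ratio $\rho_d(\theta)/\theta$ is decreasing, and equals $1$ at a single point $\theta_d$. We have $\theta_1=1/3$, $\theta_2\approx0.417$ and $\theta_4=4/9$. Thus the uniform control is dominated for large $T$ if $\theta<\theta_d$, and is locally efficient for all $T$ if $\theta\ge\theta_d$.

At equilibrium we obtain a global statement. Let $\Theta_m$ be the positive solution of $-\Delta\Theta=\Theta(m-\Theta)$.

**Theorem 5.** Let $\ell>0$ be arbitrary. If $\theta<\theta_d$, there is a bang-bang $m\in\mathcal M$ with $\Theta_m>\theta$ everywhere. If $d=1$ and $\theta\ge1/3$, or if $d\ge2$ and $\theta\ge1/2$, then $\min\Theta_m<\theta$ for every non-constant $m\in\mathcal M$.

### 1.3 Comments on the proofs

Here is the heuristic for $f=0$. Perturb $\theta$ by $-\Delta W$, where $W$ is small, oscillates rapidly, and has minimum $0$. The equation for $\log u$ contains the source $|\nabla\log u|^2$, so the mean of $\log u(T)$ gains about $T\int|\nabla W|^2$. Its minimum lies about $\int W$ below its mean. Domination therefore requires $T\int|\nabla W|^2>\int W$.

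The two sides have the same order in the wavelength. Raising the frequency, which settles the smooth case in [13], decides nothing here, and one must find the best profile of finite amplitude. We do so by letting $\theta-\Delta W$ relax to its mean under a porous medium equation whose exponent tends to infinity.

A second difficulty is that $\{0<m<1\}$ is only measurable, while domination must be checked at every point. We correct three orders of moments in each cell, which makes the two-scale expansion uniform.

### 1.4 Relationship with shape optimisation

The bang-bang property yields optimal shapes. Theorems 3 and 5 give non-existence results for increasing criteria. For instance, on a circle the supremum of $\min\Theta_{\mathbf 1_E}$ over sets of measure $\theta\ge1/3$ equals $\theta$ and is not attained.

### 1.5 Bibliographical references and comments

**Bilinear control.** Oscillating perturbations were used to prove the bang-bang property by Mazari, Nadin and Privat [16] for the stationary logistic equation, and then in [13]. Time-dependent controls are treated in [14], and additive controls in [15]. Ferreri, Mazari-Fouquer and Prunier [9] prove the bang-bang property and regularity of optimal sets for a general class of elliptic problems. These arguments use second derivatives of the payoff. Pareto equilibria for two integral criteria are studied in [7]. We have not found the pointwise question in the literature.

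Lou [12] showed that heterogeneous resources raise the *total* stationary population. Theorem 5 is a pointwise counterpart. Its one-dimensional part uses a first-integral bound of the kind employed by Bai, He and Li [5] for the ratio of population to resources.

**The inequality.** Coated balls go back to Hashin and Shtrikman [10]. Our upper bound rests on the Aronson–Bénilan estimate [4] and on the large-exponent limit studied by Caffarelli and Friedman [6]. The monotonicity (2.2) is close in spirit to the work of Savaré and Toscani [17]. Wang and Zhang [18] recently proved a different sharp inequality for Newtonian potentials, with balls as extremals. The one-dimensional ancestor of all such estimates is Landau's inequality [11].

## 2 Proof of Theorem 2

From now on we write $\rho=\rho_d$.

### 2.1 Coated balls

For small $R>0$ and $s\in[\theta,1]$, set
$$U_s=\frac1{2d}\big(R^2s^{-2/d}-|x|^2\big)_+,\qquad w=\int_\theta^1U_s\,ds.$$
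Then $\nabla w=-\frac xd\big(\min\{1,R^d|x|^{-d}\}-\theta\big)_+$. Hence $\theta-\Delta w$ equals $1$ for $|x|<R$ and $0$ for $R<|x|<R\theta^{-1/d}$, and $w$ vanishes beyond.

If $s'\le s$, then $-\Delta U_{s'}=1$ on $\{U_s>0\}$, so $\int\nabla U_s\cdot\nabla U_{s'}=\int U_s$. Therefore
$$\int w=\int_\theta^1\Big(\int U_s\Big)ds,\qquad\int|\nabla w|^2=2\int_\theta^1(s-\theta)\Big(\int U_s\Big)ds.$$
Since $\int U_s$ is proportional to $s^{-1-2/d}$, the ratio is $\rho(\theta)$.

Call *profile* a non-zero, non-negative $P\in C_c^\infty((0,1)^d)$, extended periodically, and put $\rho_P=\int|\nabla P|^2/\int P$. Mollifying $w$ and multiplying it by a constant slightly smaller than $1$ gives the following.

**Lemma 3.** For $s,\eta\in(0,1)$ there is a profile $P$ with $0<s-\Delta P<1$ and $\rho_P>(1-\eta)\rho(s)$.

### 2.2 The upper bound

By the same regularisation, we may assume that $w$ is smooth and that $m=\theta-\Delta w$ takes its values in $(0,1)$. For $n\ge2$, let $v$ solve
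$$\partial_tv=\Delta v^n,\qquad v(0)=m.$$
This solution is smooth, has mean $\theta$, and stays between $\min m$ and $\max m$.

**Two monotonicity properties.** Put
$$p=\frac n{n-1}v^{n-1},\qquad\alpha=\frac1{n-1+2/d},\qquad\beta=\frac{2\alpha}d.$$
We have $\partial_tp=(n-1)p\Delta p+|\nabla p|^2$, so $y=\Delta p$ satisfies
$$\partial_ty-(n-1)p\Delta y-2n\nabla p\cdot\nabla y=(n-1)y^2+2|D^2p|^2\ge y^2/\alpha.$$
The maximum principle gives the Aronson–Bénilan estimate $\Delta p\ge-\alpha/t$.

It follows that $\partial_tv=\nabla v\cdot\nabla p+v\Delta p\ge-\alpha v/t$. As $n\alpha\le2$, the function $t^2v^n$ is non-decreasing in $t$, whence
$$t\,v^n(t)\le2\int_t^{2t}v^n\,ds.\tag{2.1}$$
Next, let $F(t)=\int v^n$. Since $v\nabla p=\nabla v^n$,
$$F'=-(n-1)\int v|\nabla p|^2=(n-1)\int v^n\Delta p\ge-\frac{1-\beta}t\,F.$$
Thus
$$t^{1-\beta}F(t)\ \text{ is non-decreasing.}\tag{2.2}$$

**Use of the sign of $w$.** Set $Y(t)=\int_0^tv^n\,ds-w$, so that $v=\theta+\Delta Y$. At a spatial maximum of $Y$ we have $v\le\theta$, hence $\partial_tY\le\theta^n$. Since $Y(0)\le0$,
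$$\int_0^tv^n\,ds\le w+t\theta^n.$$
Let $t_n=\theta^{-n}/n$, which exceeds $1$ for large $n$, and let $C=2\|w\|_\infty+2$. Using (2.1), we get
$$\int_0^{t_n}F\,dt\le\int w+\frac1n,\qquad v(t)\le(C/t)^{1/n}\quad\text{for }t\le t_n.\tag{2.3}$$
In particular $\limsup_n\max v(t_n)\le\theta$. As $v(t_n)$ has mean $\theta$, it converges to $\theta$ in $L^2$. Hence $\nabla Y(t_n)\to0$ in $L^2$.

**The energy identity.** We have $\frac d{dt}\int|\nabla Y|^2=-2\int(v-\theta)v^n$. Integrate over $(0,t_n)$. The times $t\le1$ contribute at most $2(\max m)^n=o(1)$, so (2.3) gives
$$\int|\nabla w|^2\le o(1)+2\int_1^{t_n}\big((C/t)^{1/n}-\theta\big)F(t)\,dt.$$
The first factor is positive and decreasing. By (2.2) and Chebyshev's integral inequality for the weight $t^{\beta-1}$,
$$\int|\nabla w|^2\le o(1)+2\,\frac{\int_1^{t_n}\big((C/t)^{1/n}-\theta\big)t^{\beta-1}dt}{\int_1^{t_n}t^{\beta-1}dt}\,\Big(\int w+\frac1n\Big).$$
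With $t=s^{-n}$, the quotient is the mean of $C^{1/n}s-\theta$ over $(n^{1/n}\theta,1)$ for the weight $s^{-1-n\beta}$. Since $n\beta\to2/d$, it tends to $\rho(\theta)/2$. ∎

### 2.3 A localised form

By scaling, if $w\ge0$ and $-\eta\le s-\Delta w\le1+\eta$, where $s\in[0,1]$ and $\eta>0$, then
$$\int|\nabla w|^2\le\rho^\eta(s)\int w,\qquad\rho^\eta(s):=(1+2\eta)\,\rho\Big(\frac{s+\eta}{1+2\eta}\Big).\tag{2.4}$$
Moreover $\rho^\eta\to\rho$ uniformly as $\eta\to0$.

**Lemma 4.** Let $m:\mathbb T\to[0,1]$ and $\Phi\ge0$ be continuous. Suppose that $w_n\ge0$, that $w_n\to0$ in $C^1$, and that $-o(1)\le m-\Delta w_n\le1+o(1)$ uniformly. Then
$$\int\Phi\,w_n(-\Delta w_n)\le\int\Phi\rho(m)\,w_n+o\Big(\int w_n\Big).$$

*Proof.* Fix $\eta>0$. Choose a smooth non-zero $\chi:\mathbb T\to[0,1]$ with $\int\chi\le(1+\eta)\int\chi^2$. Take it supported in a ball centred at $0$, so small that $m$, $\Phi$ and $\Phi\rho^\eta(m)$ oscillate by at most $\eta/2$ on its translates. Let $\chi_y=\chi(\cdot-y)$.

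Since $\Delta(\chi_yw_n)=\chi_y\Delta w_n+o(1)$, for large $n$ and all $y$ we may apply (2.4) to $\chi_yw_n$ with $s=m(y)$. This gives
$$\int\chi_y^2w_n(-\Delta w_n)=\int|\nabla(\chi_yw_n)|^2-\int|\nabla\chi_y|^2w_n^2\le\rho^\eta(m(y))\int\chi_yw_n.$$
Multiply by $\Phi(y)/\int\chi^2$ and integrate in $y$. As $|\Delta w_n|\le2$,
$$\int\Phi\,w_n(-\Delta w_n)\le(1+\eta)\int\big(\Phi\rho^\eta(m)+\eta\big)w_n+\eta\int w_n.$$
Since $\eta$ is arbitrary, the lemma follows. ∎

## 3 Proof of Theorem 1

### 3.1 The linearised equation and the adjoint state

The next two lemmas are standard and are proved in the appendix.

**Lemma 5.** The functions $\partial_tu_m$, $\nabla u_m$ and $\Delta u_m$ are bounded on $(0,T)\times\mathbb T$, uniformly in $m$. If $m_n\rightharpoonup m$, then $u_{m_n}\to u_m$ in $C([0,T];C^1)$, and $\partial_tu_{m_n}(T)\to\partial_tu_m(T)$ uniformly.

Write $\mathcal D(F,G)(t)=\int_0^te^{(t-s)\Delta}(F+\operatorname{div}G)(s)\,ds$. Linear equations are understood through this formula, using the divergence form of $\mathcal L$.

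**Lemma 6.**

1. The map $\mathcal D$ is compact from $L^\infty(0,T;L^1)$ to $C([0,T];L^1)$, with norm at most $C(T+\sqrt T)$.
2. Suppose $F_n\rightharpoonup F$, $G_n\rightharpoonup G$, $V_n\rightharpoonup0$ and $\zeta_n^0\rightharpoonup\zeta^0$. Let $\mathcal L\zeta_n=F_n+\operatorname{div}G_n+V_n\zeta_n$ with $\zeta_n(0)=\zeta_n^0$. Then $\zeta_n$ converges, boundedly and locally uniformly on $(0,T]\times\mathbb T$, to the solution of $\mathcal L\zeta=F+\operatorname{div}G$, $\zeta(0)=\zeta^0$.

If $m'=m+h$, the relative change $z=u_{m'}/u_m-1$ solves
$$\mathcal Lz=h+(h+r)z,\qquad z(0)=0,\tag{3.1}$$
where
$$r=\int_0^1\big[\partial_uf(t,x,u(1+\tau z))-\partial_uf(t,x,u)\big]d\tau.$$
The function $r$ is uniformly bounded, and tends to $0$ uniformly when $m'\rightharpoonup m$.

The operator $\mathcal L$ has a fundamental solution $\Gamma(t,x;s,y)$, which is positive and continuous for $s<t$ and satisfies Gaussian bounds [3]. The adjoint state $\Pi_\nu(s,y)=\int\Gamma(T,x;s,y)\,d\nu(x)$ satisfies
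$$\int z(T)\,d\nu=\iint\Pi_\nu\,\mathcal Lz\quad\text{if }z(0)=0\text{ and }\mathcal Lz\in L^\infty,\qquad\Phi_\nu=\int_0^T\Pi_\nu\,ds.\tag{3.2}$$
Thus $\Phi_\nu>0$ if $\nu\ne0$. If $\nu$ has a bounded density, then $\Pi_\nu$ is bounded and $\Phi_\nu$ is continuous.

For $a\in L^\infty(\mathbb T)$, let $Z_a$ solve
$$\mathcal LZ_a=\operatorname{div}(ba)+\tilde ca,\qquad Z_a(0)=-a.$$
If $a$ is smooth, then $\mathcal L(a+Z_a)=-\Delta a$, so that
$$a+Z_a(t)=S_t(-\Delta a).\tag{3.3}$$

We shall use the following theorem of Ambrosio, Ponce and Rodiac [2].

**(APR)** If $\Phi$ is locally integrable and $\Delta\Phi$ is a locally finite measure, then the absolutely continuous part of $\Delta\Phi$ vanishes a.e. on each level set of $\Phi$.

### 3.2 Construction of admissible perturbations

**Lemma 7.** Let $A\subset\mathbb T$ be measurable, let $P$ be a profile, and let $\alpha>0$. There are functions $W_\varepsilon$, with $h_\varepsilon=-\Delta W_\varepsilon$, such that as $\varepsilon\to0$:

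1. $h_\varepsilon=0$ outside $A$, and $\min(-\Delta P)-o(1)\le h_\varepsilon\le\max(-\Delta P)+o(1)$;
2. $W_\varepsilon/\varepsilon$ is uniformly bounded, is at least $-o(1)$ everywhere, and tends to $0$ in $L^1(\mathbb T\setminus A)$;
3. $W_\varepsilon/\varepsilon\rightharpoonup\alpha\mathbf 1_A$ and $h_\varepsilon W_\varepsilon/\varepsilon\rightharpoonup\rho_P\,\alpha\mathbf 1_A$.

*Proof.* Divide $\mathbb T$ into equal cubes of side $\sigma$, with $\sigma^2\int P\sim\alpha\varepsilon$. The averages of $\mathbf 1_A$ over these cubes converge to $\mathbf 1_A$ in $L^1$. Hence there is $\eta=\eta(\sigma)\to0$ such that the union $A_\sigma$ of the cubes with $|Q\setminus A|\le\eta|Q|$ satisfies $|A_\sigma\triangle A|\to0$. Set
$$W^0=\sigma^2P(x/\sigma)\mathbf 1_{A_\sigma},\qquad h^0=-\Delta W^0.$$

Let $h_\varepsilon=0$ outside $A_\sigma$. On each cube $Q\subset A_\sigma$, let $h_\varepsilon=\mathbf 1_A(h^0+q_Q)$. Here $q_Q$ is the polynomial of degree at most $2$ for which $g=h_\varepsilon-h^0$ is orthogonal on $Q$ to all polynomials of degree at most $2$.

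After rescaling to the unit cube, this is a linear system with right-hand side $O(\eta)$, whose matrix is within $O(\eta)$ of a fixed Gram matrix. So $q_Q$ exists and $|q_Q|\le C\eta$ on $Q$. This proves (1), and gives
$$|g|\le C,\qquad\int_Q|g|\le C\eta|Q|.$$

Let $\mathcal G$ be the Green function of $-\Delta$ on $\mathbb T$, and put $W_\varepsilon=W^0+\mathcal G*g$. We claim that $\|\mathcal G*g\|_\infty=o(\sigma^2)$. Recall that $|D^j\mathcal G(x)|\le C|x|^{2-d-j}$ for $j=1,3$. Fix $x$.

- If $\operatorname{dist}(x,Q)\ge\sigma$, subtract from $\mathcal G(x-\cdot)$ its second-order Taylor polynomial on $Q$. The cube contributes at most $C\eta\sigma^3|Q|\operatorname{dist}(x,Q)^{-d-1}$. These terms add up to $O(\eta\sigma^2)$.
- On each of the boundedly many other cubes, subtract the mean of $\mathcal G(x-\cdot)$. Apply Poincaré's inequality in $L^p$, with $1<p<d/(d-1)$. The contribution is at most $C\sigma\cdot\sigma^{1-d+d/p}(\eta\sigma^d)^{1/p'}=C\sigma^2\eta^{1/p'}$.

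This proves the claim. Since also $g\to0$ in $L^1$, it suffices to check (2) and (3) for $W^0$ and $h^0$. They follow from periodic averaging and from $\int P(-\Delta P)=\int|\nabla P|^2$. ∎

### 3.3 The two-scale expansion

We introduce two convex cones. The first is $\mathcal K=\{\tau(m'-m):\tau\ge0,\ m'\in\mathcal M\}$. The second, $\mathcal A$, consists of the non-negative simple functions that vanish outside $\{\delta\le m\le1-\delta\}$ for some $\delta>0$.

**Proposition 8.** Let $a\in\mathcal A$, $k\in\mathcal K$ and $\eta\in(0,1)$. There exist a bounded function $e\ge(1-\eta)\rho(m)a$, controls $m_\varepsilon\rightharpoonup m$ in $\mathcal M$, and functions $W_\varepsilon$ with $W_\varepsilon/\varepsilon\rightharpoonup a$ and $W_\varepsilon\ge-o(\varepsilon)$, such that
$$\frac1\varepsilon\Big(\frac{u_{m_\varepsilon}}{u_m}-1-W_\varepsilon\Big)\longrightarrow S_t(k+e)+Z_a(t)$$
boundedly, and locally uniformly on $(0,T]\times\mathbb T$. If $a=0$, then $e=0$.

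*Proof.* The strict inequalities of Lemma 3 persist under small changes of $s$. By compactness of $[\delta,1-\delta]$, we can write $a=\sum_i\alpha_i\mathbf 1_{A_i}$ with finitely many disjoint sets, and find profiles $P_i$ and $\delta'>0$ such that
$$\delta'\le m(x)-\Delta P_i(y)\le1-\delta',\qquad\rho_{P_i}\ge(1-\eta)\rho(m(x))$$
for all $x\in A_i$ and all $y$.

Let $W_\varepsilon$ be the sum of the functions given by Lemma 7 for $(A_i,P_i,\alpha_i)$. Put
$$h_\varepsilon=-\Delta W_\varepsilon,\qquad e=\sum_i\rho_{P_i}\alpha_i\mathbf 1_{A_i},\qquad m_\varepsilon=m+h_\varepsilon+\varepsilon k.$$
Then $h_\varepsilon\rightharpoonup0$. Also $h_\varepsilon W_\varepsilon/\varepsilon\rightharpoonup e$, because the cross terms vanish by Lemma 7(1)–(2).

For small $\varepsilon$ the control $m_\varepsilon$ is admissible. Indeed, on the sets $A_i$ there is a margin $\delta'$, and elsewhere $m_\varepsilon$ is a convex combination of two admissible controls.

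Let $z$ be the relative change and $\zeta=(z-W_\varepsilon)/\varepsilon$. By (3.1), with $V_\varepsilon=h_\varepsilon+\varepsilon k+r$,
$$\mathcal L\zeta=k+V_\varepsilon\frac{W_\varepsilon}\varepsilon+\operatorname{div}\Big(b\frac{W_\varepsilon}\varepsilon\Big)+\tilde c\,\frac{W_\varepsilon}\varepsilon+V_\varepsilon\zeta,\qquad\zeta(0)=-\frac{W_\varepsilon}\varepsilon.$$
Here $V_\varepsilon\rightharpoonup0$ and $V_\varepsilon W_\varepsilon/\varepsilon\rightharpoonup e$. Lemma 6(2) concludes the proof. ∎

### 3.4 The necessary condition

Let $m$ be locally efficient, and consider the convex cone
$$\mathcal C=\{S(k+\rho(m)a)+Z_a(T):\ k\in\mathcal K,\ a\in\mathcal A\}\subset C(\mathbb T).$$
It contains no everywhere positive function. Otherwise, since $S$ preserves order, $S(k+e)+Z_a(T)$ would be positive for small $\eta$. As $W_\varepsilon\ge-o(\varepsilon)$, the controls $m_\varepsilon$ of Proposition 8 would then dominate $m$.

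By the Hahn–Banach theorem, there is a non-zero measure $\nu\ge0$ that is non-positive on $\mathcal C$.

Taking $a=0$ shows that $m$ maximises $\int\Phi_\nu m'$ over $m'\in\mathcal M$. Hence there is $\lambda$ with $\Phi_\nu\ge\lambda$ a.e. on $\{m>0\}$ and $\Phi_\nu\le\lambda$ a.e. on $\{m<1\}$. Since $\Phi_\nu>0$ and $\{m<1\}$ has positive measure, $\lambda>0$. We normalise $\lambda=1$, so that $\nu$ is a multiplier.

By Lemma 6(2), the functional $a\mapsto\int Z_a(T)\,d\nu$ is sequentially weak-$*$ continuous on $L^\infty$. It therefore equals $\int\gamma a$ for some $\gamma\in L^1$. Testing with smooth $a$ and using (3.3), we find
$$\Delta\Phi_\nu=-\gamma-\nu.$$
On $\omega=\{0<m<1\}$ we have $\Phi_\nu=1$. So (APR) gives $\gamma=-\nu^{ac}$ a.e. in $\omega$, where $\nu^{ac}$ is the density of the absolutely continuous part of $\nu$.

Taking now $k=0$, we get $\int(\rho(m)-\nu^{ac})a\le0$ for all $a\in\mathcal A$. Thus $\nu^{ac}\ge\rho(m)$ a.e. in $\omega$. Outside $\omega$ we have $\rho(m)=0$. This proves Theorem 1(1). ∎

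### 3.5 Recovering the trajectory from its final value

Because the control does not depend on time, the final value of $z$ almost determines $z$.

**Lemma 9.** There are operators $M_t$ on $L^1(\mathbb T)$, $0\le t\le T$, with norm at most $C_d$, such that $M_t-\mathrm{Id}$ is compact for $t>0$ and every solution of (3.1) satisfies
$$z(t)=M_t\big(z(T)-R(T)\big)+R(t),\qquad R=\mathcal D\big((\tilde c+h+r)z,\ bz\big).\tag{3.4}$$

*Proof.* We have $z(t)=I_th+R(t)$, where $I_t=\int_0^te^{s\Delta}ds$. Let $K_T$ be the Fourier multiplier with symbol $T|\xi|^2/(e^{T|\xi|^2}-1)$. Its kernel is the periodisation of an $L^1$-preserving dilate of a fixed Schwartz function, so its norm on $L^1$ is at most $C_d$. Set
$$M_t=\mathrm{Id}-e^{t\Delta}+T^{-1}I_tK_T.$$
The symbol of $M_t$ is $(1-e^{-t|\xi|^2})/(1-e^{-T|\xi|^2})$, so $M_tI_T=I_t$, which gives (3.4). The norm bound follows from $\|I_t\|\le T$. Finally, $e^{t\Delta}$ and $K_T$ are compact. ∎

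### 3.6 The sufficient condition

Under the assumptions of Theorem 1(2), suppose that controls $m_n\rightharpoonup m$ dominate $m$. Let $h_n=m_n-m$, let $z_n$ solve (3.1), and set
$$w_n=z_n(T)>0,\qquad N_n=\sup_t\|z_n(t)\|_{L^1},\qquad\hat z_n=z_n/N_n.$$
By Lemma 6(1), the remainders $R_n$ associated with $\hat z_n$ in (3.4) are relatively compact in $C([0,T];L^1)$.

**Step 1: $N_n\le C\int w_n$.** If not, $\hat z_n(T)\to0$ in $L^1$ along a subsequence. By (3.4), a further subsequence of $\hat z_n$ converges in $C([0,T];L^1)$ to some $z\ne0$ with $z(0)=z(T)=0$. In the equation
$$\mathcal L\hat z_n=h_n/N_n+(h_n+r_n)\hat z_n,$$
the last term tends to $0$ in distributions. So $\mathcal Lz$ is independent of $t$, contrary to non-degeneracy.

**Step 2: duality.** By Lemma 9, for each $t>0$ the sequence $\hat z_n(t)-\hat z_n(T)$ is relatively compact in $L^1$. Since $h_n\rightharpoonup0$ and $\Pi_\nu$ is bounded, dominated convergence gives
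$$\iint\Pi_\nu h_n\big(\hat z_n(t)-\hat z_n(T)\big)\to0.$$
Combining this with (3.1), (3.2) and Step 1,
$$\int w_n\,d\nu=\int\Phi_\nu h_n+\int\Phi_\nu h_nw_n+o\Big(\int w_n\Big).$$
As $\nu$ is a multiplier, $\int\Phi_\nu h_n=\int(\Phi_\nu-1)h_n\le0$.

**Step 3: the sharp inequality.** By Lemma 5 and (3.1) at time $T$, we have $w_n\to0$ in $C^1$ and $-\Delta w_n=h_n+o(1)$ uniformly. Lemma 4 therefore applies. Since $\Phi_\nu\rho(m)=\rho(m)$, it yields
$$\int w_n\,d\nu\le\int\rho(m)w_n+o\Big(\int w_n\Big).$$
This contradicts $\nu\ge\rho(m)+\delta$. ∎

## 4 Proofs of Theorems 3, 4 and 5

### 4.1 Proof of Theorem 3

**Part 1.** Here $b=0$ and $c=c(t)$. So $S$ is a Fourier multiplier, with positive symbol
$$\int_0^T\exp\Big(\int_s^T\big(c(\tau)-|\xi|^2\big)d\tau\Big)ds.$$
Taking Fourier coefficients shows that the uniform control is non-degenerate. The measure $\Lambda^{-1}dx$ is a multiplier. Any multiplier has $\Phi_\nu=1$, and thus mass $\Lambda^{-1}$. Both statements now follow from Theorem 1.

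**Part 2.** Normalise $u^0=1$. Let $m=\theta+h\in\mathcal M$ with $h\ne0$, and put
$$H=\Delta+h,\qquad y(t)=e^{tH}1=e^{-\theta t}u_m(t).$$
Suppose that $w=y(T)-1\ge0$. The function $M(t)=\int y(t)$ satisfies $M''(t)=\|e^{tH/2}h\|_{L^2}^2>0$. Hence $M(T)-M(0)<TM'(T)$, that is,
$$\int w<T\int hw.\tag{4.1}$$
As $h\le1-\theta$, this is impossible if $T(1-\theta)\le1$.

Now let $\ell\le1$, and write $h=-\Delta W$ with $\|W\|_\infty\le C\ell^2$. Then $h=-HW+hW$, so that
$$\partial_ty(T)=-He^{TH}W+e^{TH}(hW),\qquad w=W-e^{TH}W+\int_0^Te^{tH}(hW)\,dt.$$
We have $\|e^{tH}\|_{L^\infty\to L^\infty}\le e^t$. The operator $He^{TH/2}$ is bounded on $L^2$ by the spectral theorem, and $e^{TH/2}$ is bounded from $L^2$ to $L^\infty$. These bounds are uniform in $h$ and in $\ell\le1$. Thus $\partial_ty(T)$ and $w$ are $O(\ell^2)$, and
$$-\Delta w=h+hw-\partial_ty(T)=h+O(\ell^2).$$
By (2.4), $\int hw\le(\rho(\theta)+o(1))\int w$ as $\ell\to0$, uniformly in $m$. If $T\rho(\theta)<1$ and $\ell$ is small, this contradicts (4.1). ∎

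### 4.2 Proof of Theorem 4

**Part 1.** Let $m$ be a maximiser, and set $\gamma_1=u\,\partial_uj_1(t,x,u)$ and $\gamma_2=u(T)\,\partial_uj_2(x,u(T))$. Define $\Phi,\psi\in L^1$ by
$$\int\Phi h=\iint\gamma_1\,S_th+\int\gamma_2\,Sh,\qquad\int\psi a=\iint\gamma_1(a+Z_a)+\int\gamma_2\big(a+Z_a(T)\big).$$
Both functionals are sequentially weak-$*$ continuous by Lemma 6(2), so $\Phi$ and $\psi$ exist. Positivity of $\Gamma$ gives $\Phi>0$, and (3.3) gives $\psi=-\Delta\Phi$.

For the controls of Proposition 8, the mean value theorem and dominated convergence yield
$$0\ge\lim_{\varepsilon\to0}\frac{\mathcal J(m_\varepsilon)-\mathcal J(m)}\varepsilon=\int\Phi(k+e)+\int\psi a.$$
Taking $a=0$ shows that $\Phi$ is constant on $\omega=\{0<m<1\}$. By (APR), $\psi=0$ a.e. on $\omega$. If $|\omega|>0$, take $k=0$ and $a\ne0$. Then $\int\Phi e\le0$, which is absurd.

**Part 2.** Let $T\le1$, let $z=u_m/u_{m_0}-1$, and put $N=\sup_t\|z(t)\|_{L^1}$. The constants below do not depend on $T$, $m$ or $m_0$. Lemmas 6(1) and 9 give
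$$N\le C\|z(T)\|_{L^1}+C\sqrt T\,N.$$
So $N\le C\|z(T)\|_{L^1}$ for small $T$. In particular, $z(T)=0$ forces $z=0$, and then $m=m_0$ by (3.1).

Integrate (3.1) in divergence form. Since $\int h=0$, we obtain
$$\Big|\int z(T)\Big|\le CTN\le CT\|z(T)\|_{L^1}.$$
The payoff of $m_0$ is $0$. For small $T$, the payoff of $m\ne m_0$ is
$$\int z(T)-\kappa\int z(T)^-\le\Big(CT-\frac\kappa2(1-CT)\Big)\|z(T)\|_{L^1}<0.$$

**Part 3.** Let $K$ be the kernel of $e^{t(\Delta+m+V)}$. Then
$$\Gamma(T,x;s,y)=\frac{K(T-s,x,y)\,u(s,y)}{u(T,x)},\qquad\int\Gamma(T,x;s,y)\,dy=1.$$
By comparison with the heat kernel, $K(1,\cdot,\cdot)$ lies between two positive constants depending only on $d,\ell,\|V\|_\infty$. By the semigroup property, for $1\le s\le T-1$ the values of $K(T-s,x,\cdot)$ are comparable to one another, and so are those of $u(s,\cdot)$. Hence $\Gamma(T,x;s,y)\ge c_0>0$ for these $s$.

The multiplier given by Theorem 1(1) therefore satisfies $\Phi_\nu\ge c_0(T-2)\nu(\mathbb T)$. Since $\Phi_\nu\le1$ on a set of positive measure,
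$$\int m(1-m)\le\int\rho(m)\le\nu(\mathbb T)\le\frac1{c_0(T-2)}.\qquad∎$$

### 4.3 Proof of Theorem 5

Recall that $\Theta_m$ exists, is unique, and is at most $1$ [8]. Dividing its equation by $\Theta_m$ and integrating gives
$$\int\frac{|\nabla\Theta_m|^2}{\Theta_m^2}=\int(\Theta_m-\theta).\tag{4.2}$$
In particular $\int\Theta_m\ge\theta$. Together with elliptic estimates and uniqueness, this shows that $m\mapsto\Theta_m$ is continuous from the weak-$*$ topology to $C(\mathbb T)$.

**The case $\theta<\theta_d$.** By Lemma 3, there is a profile with $0<\theta-\Delta P<1$ and $\rho_P>\theta$. For $\sigma=\ell/n$, set
$$W=\sigma^2P(x/\sigma),\qquad\kappa=\frac{\theta+\int|\nabla W|^2}{\int e^W},\qquad m=\kappa e^W-\Delta W-|\nabla W|^2.$$
Then $\int m=\theta$ and $m=\theta-(\Delta P)(x/\sigma)+O(\sigma^2)$. So $m\in\mathcal M$ for large $n$, and $\Theta_m=\kappa e^W\ge\kappa$. Moreover
$$\kappa=\theta+\sigma^2(\rho_P-\theta)\int P+O(\sigma^4)>\theta.$$
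By density and continuity, some bang-bang control has the same property.

**The case $\theta\ge1/2$.** Suppose $\Theta=\Theta_m\ge\theta$. From $\int\Theta(m-\Theta)=0$ and $m\le2\theta$ we get
$$0=\int(\Theta-\theta)(m-\Theta-\theta)\le-\int(\Theta-\theta)^2.$$
Thus $\Theta\equiv\theta$ and $m\equiv\theta$.

**The case $d=1$, $\theta\ge1/3$.** Suppose that $y=\Theta_m/\theta\ge1$ and $y\not\equiv1$. After multiplying the space variable by $\sqrt\theta$, we have
$$1\le y\le3,\qquad y(y-3)\le y''\le y^2,\qquad\int\frac{y'^2}{y^2}=\int(y-1),$$
where the last identity is (4.2).

From any non-critical point, follow the direction in which $y$ decreases until the first critical point. Integrating $y''\le y^2$ with respect to $y$ along this arc gives
$$y'^2\le Q(y):=\tfrac23(y^3-1).$$
This also holds at critical points. Consequently
$$\int\big(Q(y)-y'^2\big)\big(y''+y(3-y)\big)y^{-2}\ge0.$$
We integrate by parts and discard the term $-\int y^{-2}y'^2y''=-\frac23\int y^{-3}y'^4\le0$. This leaves
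$$\int\Big(\frac4{3y^3}+\frac3y-\frac13\Big)y'^2\le\int\frac{(3-y)Q(y)}y.$$
For $1\le y\le3$,
$$\frac4{3y^3}+\frac3y-\frac13-\frac4{y^2}=\frac{(y-1)(8y-y^2-4)}{3y^3}\ge0,$$
$$\frac{(3-y)Q(y)}y-4(y-1)=-\frac{2(y-1)^2(y^2-y+3)}{3y}\le0,$$
and the second inequality is strict where $y>1$. Hence $\int y'^2/y^2<\int(y-1)$, a contradiction. ∎

## 5 Conclusion

### 5.1 Limits of the results

Theorem 1(2) is local, and it requires continuity of the control, non-degeneracy, a bounded multiplier and a strict inequality. The critical case $\Lambda\rho_d(\theta)=1$ of Theorem 3 is not decided. The torus is used both in the Aronson–Bénilan estimate and in Lemma 9, and we have not treated boundary conditions.

### 5.2 Open questions

For the heat equation on a large torus and $1/(1-\theta)<T<1/\rho_d(\theta)$, we only prove that the uniform control is locally efficient. Can a distant control dominate it? Similarly, for $d\ge2$ and $\theta_d\le\theta<1/2$, we do not know whether $\Theta_m>\theta$ can hold everywhere. In both cases the issue is whether cells of finite size can do better than infinitely fine coated balls.

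## References

[1] G. Allaire, *Shape Optimization by the Homogenization Method*, Springer, 2002. (General reference for the periodic constructions used here.)

[2] L. Ambrosio, A. C. Ponce, R. Rodiac, Critical weak-$L^p$ differentiability of singular integrals, *Rev. Mat. Iberoam.* 36 (2020).

[3] D. G. Aronson, Non-negative solutions of linear parabolic equations, *Ann. Scuola Norm. Sup. Pisa* 22 (1968).

[4] D. G. Aronson, Ph. Bénilan, Régularité des solutions de l'équation des milieux poreux dans $\mathbb R^N$, *C. R. Acad. Sci. Paris* 288 (1979).

[5] X. Bai, X. He, F. Li, An optimization problem and its application in population dynamics, *Proc. Amer. Math. Soc.* 144 (2016).

[6] L. A. Caffarelli, A. Friedman, Asymptotic behavior of solutions of $u_t=\Delta u^m$ as $m\to\infty$, *Indiana Univ. Math. J.* 36 (1987).

[7] P. P. de Carvalho, E. Fernández-Cara, J. Límaco, D. Menezes, Y. Thamsten, On Pareto equilibria for some bi-objective optimal control problems, arXiv:2307.04845.

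[8] R. S. Cantrell, C. Cosner, *Spatial Ecology via Reaction-Diffusion Equations*, Wiley, 2003.

[9] L. Ferreri, I. Mazari-Fouquer, R. Prunier, Unstable free boundary problems in optimal control theory: existence and regularity, arXiv:2605.00694.

[10] Z. Hashin, S. Shtrikman, A variational approach to the theory of the effective magnetic permeability of multiphase materials, *J. Appl. Phys.* 33 (1962).

[11] E. Landau, Einige Ungleichungen für zweimal differentiierbare Funktionen, *Proc. London Math. Soc.* 13 (1914).

[12] Y. Lou, On the effects of migration and spatial heterogeneity on single and multiple species, *J. Differential Equations* 223 (2006).

[13] I. Mazari, The bang-bang property in some parabolic bilinear optimal control problems via two-scale asymptotic expansions, arXiv:2111.04796.

[14] I. Mazari-Fouquer, Existence of optimal shapes in parabolic bilinear optimal control problems, *Arch. Ration. Mech. Anal.* 248 (2024).

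[15] I. Mazari-Fouquer, G. Nadin, Localising optimality conditions for the linear optimal control of semilinear equations via concentration results for oscillating solutions of linear parabolic equations, arXiv:2205.11847.

[16] I. Mazari, G. Nadin, Y. Privat, Optimisation of the total population size for logistic diffusive equations: bang-bang property and fragmentation rate, arXiv:2105.10169.

[17] G. Savaré, G. Toscani, The concavity of Rényi entropy power, *IEEE Trans. Inform. Theory* 60 (2014).

[18] G. Wang, M. Zhang, An $L^2$ Ahlfors–Beurling inequality in every dimension, arXiv:2610.37886.

## Appendix: study of the parabolic model

### A.1 Proof of Lemma 6

On $L^1$ and on $L^\infty$ we have $\|e^{t\Delta}\|\le1$ and $\|\nabla e^{t\Delta}\|\le Ct^{-1/2}$. This gives the bound on $\mathcal D$ in both spaces.

Stopping the integral that defines $\mathcal D$ at $(t-\tau)_+$ changes it by $O(\sqrt\tau)$. The truncated operator sends bounded sets to sets bounded in $C^1$ in space and equicontinuous in time. By Ascoli's theorem, $\mathcal D$ is compact from $L^\infty(0,T;L^1)$ to $C([0,T];L^1)$, and from $L^\infty$ to $C([0,T]\times\mathbb T)$.

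For the second part, write
$$\zeta_n=e^{t\Delta}\zeta_n^0+\mathcal D\big(F_n+(\tilde c+V_n)\zeta_n,\ G_n+b\zeta_n\big).$$
The singular Gronwall lemma bounds $\zeta_n$ in $L^\infty$. The first term converges locally uniformly for $t>0$, and the second is relatively compact. So a subsequence converges locally uniformly, and hence in $L^1$. Along it $V_n\zeta_n\rightharpoonup0$, and the limit solves the stated problem. Uniqueness gives convergence of the whole sequence. ∎

### A.2 Proof of Lemma 5

As in [13], we use that $m$ does not depend on time. Taking difference quotients in Duhamel's formula shows that $q=\partial_tu_m$ solves
$$\partial_tq-\Delta q=(m+\partial_uf)q+\partial_tf,\qquad q(0)=\Delta u^0+mu^0+f(0,\cdot,u^0).$$
The coefficients and data are bounded uniformly in $m$. So $q$ is uniformly bounded and, by Section A.1, equicontinuous on $[T/2,T]\times\mathbb T$.

Equation (1.2) then bounds $\Delta u_m$, and elliptic estimates bound $u_m(t)$ in $C^{1,1/2}$. The states are therefore relatively compact in $C([0,T];C^1)$. If $m_n\rightharpoonup m$, every limit of $u_{m_n}$ solves (1.2) with control $m$, and so equals $u_m$. Equicontinuity then gives the convergence of $\partial_tu_{m_n}(T)$. ∎
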